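# Exact inertial regions for a multi-step viscosity method, with an application to a pair of variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ram, Kumar and Singh proved that an inertial viscosity method converges strongly to a common fixed point of two nonexpansive mappings in a Hilbert space, provided that the inertial term is negligible compared with the viscosity step. We determine exactly which inertia is allowed without this safeguard, when the method has a relaxation parameter $\alpha>0$ and any finite number $m$ of inertial terms. We keep their assumptions on the viscosity term and weaken the one on the averaging weights. Constant coefficients of any sign give strong convergence for all nonexpansive pairs with a common fixed point if and only if an explicit inequality holds on the unit disc. Coefficients chosen arbitrarily at each step from intervals $[0,\theta_k]$ always do so if and only if $s=\sum_k\theta_k<1$ and $\sum_k(2k+1)\theta_k\le 1+(1/\alpha-2)(1-s)^2$. The earlier theorem is a boundary case of both results. For $\alpha=1/2$ we find the largest total constant inertia for every $m$. For two variational inequalities with inverse strongly monotone operators, we remove the safeguard from the unrelaxed method within an explicit range of coefficients.

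**Keywords:** multi-step inertia; viscosity approximation; variational inequality; common fixed point; strong convergence

**2020 Mathematics Subject Classifications:** 47H09; 47J25; 49J40

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $Fix(R)$ is the fixed point set of a mapping $R$, and $P_E$ is the metric projection onto a nonempty closed convex set $E$. For $A:E\to\mathcal H$, the variational inequality problem (VIP) asks for a point of
$$\Omega_A=\{\mu^*\in E:\langle A\mu^*,\mu-\mu^*\rangle\ge0\ \text{ for all }\mu\in E\}.$$
Since $\Omega_A=Fix(P_E(I-\gamma A))$ for $\gamma>0$, a common solution of two VIPs is a common fixed point of two mappings.

The viscosity method of Moudafi [15] and Xu [21],
$$\mu_{j+1}=\varsigma_j\Theta(\mu_j)+(1-\varsigma_j)R(\mu_j),$$
uses a contraction $\Theta$ to select a fixed point of a nonexpansive mapping $R$. For two nonexpansive self-mappings $S,R$ of a closed affine set, with $\Gamma=Fix(S)\cap Fix(R)\ne\emptyset$, Ram, Kumar and Singh [16] studied the inertial scheme
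$$\begin{cases}\nu_j=\mu_j+\theta_j(\mu_j-\mu_{j-1}),\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j).\end{cases}\tag{1}$$
Consider the conditions

- **(C1)** $\varsigma_j\in(0,1)$, $\varsigma_j\to0$, $\sum_j\varsigma_j=\infty$ and $\varsigma_j/\varsigma_{j+1}\to1$;
- **(C2)** $0<a\le\varrho_j\le b<1$ and $\varrho_{j+1}-\varrho_j\to0$.

Their Theorem 3.1 assumes (C1), (C2), $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$, $0\le\theta_j\le\theta<1$ and
$$\theta_j\|\mu_j-\mu_{j-1}\|=o(\varsigma_j).\tag{2}$$
It concludes that $\{\mu_j\}$ converges strongly to the unique $\Upsilon\in\Gamma$ such that
$$\langle(I-\Theta)\Upsilon,\mu-\Upsilon\rangle\ge0\quad\text{for all }\mu\in\Gamma.\tag{3}$$

The safeguard (2) is common in strong convergence theory; see, for example, [20]. It is a condition on the sequence being computed, and it reduces inertia to an error smaller than the viscosity step. The experiments in [16] use the constants $\theta_j=0.3$ and $\theta_j=1/3$, for which (2) is not verified.

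Conditions that can be checked in advance are known mainly for one inertial term. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing $\theta_j\le\theta<1/3$. See [5] for Krasnosel'skii–Mann iterations and [18] for a strongly convergent anchored method. For constant inertia $\theta$ and relaxation $\alpha$, weak convergence holds when
$$\alpha(1-\theta+2\theta^2)<(1-\theta)^2;\tag{4}$$
see [2,8,14]. For variable coefficients, these papers impose monotonicity or inequalities linking consecutive coefficients.

Less is known for longer memory. Iyiola and Shehu [12] treated a two-step proximal method with constants $0\le\theta_1<1/3$ and suitably small $\theta_2\le0$. The general theorems in [7,10] allow more terms but involve summability conditions on the iterates. Larger inertia is possible for convex minimization, as in Shehu's recent strong convergence theorem [17], which uses the gradient structure.

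**Question 1.1:** Exactly which inertial coefficients, constant or variable and with memory of any finite length, preserve strong convergence for all nonexpansive pairs when (2) is dropped?

We add a relaxation parameter to (1) and answer this question in two settings. Theorem 3.1 treats constant coefficients of arbitrary sign. Theorem 3.2 treats coefficients that vary arbitrarily in intervals $[0,\theta_k]$, with no monotonicity or convergence assumption. Both criteria are necessary and sufficient, including on their boundaries, and both contain [16, Theorem 3.1]. For $\alpha=1/2$ the second criterion is
$$3\theta_1+5\theta_2+\dots+(2m+1)\theta_m\le1,$$
which extends the constant $1/3$ to every memory length.

Three ingredients come from earlier work. The passage from a frequency inequality to a quadratic energy is the idea of Dahlquist's theorem on A-stability and G-stability [3,9]; see [13] for related methods in optimization. Our backward weights extend the one-step weights of Attouch and Cabot [2]. Comparing iterates with Browder's curve is a device used by Shioji and Takahashi [19]. What we add is an energy that survives arbitrary changes of the coefficients with no loss in the constant, and a convergence argument that works when the energy inequality has no slack.

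Section 2 contains the lemmas. Section 3 gives the algorithm, the criteria and the application to VIPs. Section 4 works out examples, and Section 5 concludes.

## 2. Preliminaries

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $\kappa\in[0,1)$. A mapping $A$ is *$\beta$-inverse strongly monotone* ($\beta$-ISM), where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$. For $\alpha_0\in(0,1)$, a mapping $S$ is *$\alpha_0$-averaged* if $S=(1-\alpha_0)I+\alpha_0N$ with $N$ nonexpansive. In that case [4],
$$\|Sx-p\|^2\le\|x-p\|^2-(1/\alpha_0-1)\|Sx-x\|^2\quad\text{for }p\in Fix(S).\tag{5}$$
We often use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\qquad t\in\mathbb R.\tag{6}$$
It implies that $Fix(\frac12(S+R))=\Gamma$ for nonexpansive $S,R$ with $\Gamma\neq\emptyset$. The solution $\Upsilon$ of (3) is the fixed point of the contraction $P_\Gamma\Theta$.

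A closed affine set is a Hilbert space after translation, so we lose nothing by working on $\mathcal H$. Put
$$\lambda_j=(1-\varrho_j)\varsigma_j,\qquad \Delta_j=\mu_j-\mu_{j-1}.$$
Under (C1) and (C2) we have $\lambda_j\to0$, $\sum_j\lambda_j=\infty$ and $\lambda_{j+1}/\lambda_j\to1$.

**Lemma 2.1 ([6]; see also [4]):** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point, and let $u\in\mathcal H$. The solution $z_\eta$ of $z=\eta u+(1-\eta)Tz$ converges strongly to $P_{Fix(T)}u$ as $\eta\downarrow0$.*

**Lemma 2.2 (Fejér–Riesz and Fejér [11]):** *Let $f(\phi)=c_0+2\sum_{l=1}^nc_l\cos l\phi$ be nonnegative on $\mathbb R$.*

(i) *There is a real polynomial $h$ of degree at most $n$ with $f(\phi)=|h(e^{\mathrm i\phi})|^2$.*

(ii) *We have $|c_1|\le c_0\cos\frac{\pi}{n+2}$. Equality is attained, with $c_0>0$, for either sign of $c_1$.*

The next lemma is a standard fact of Poincaré–Perron type.

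**Lemma 2.3:** *Let invertible complex matrices $M_j$ converge to a matrix $M$ of spectral radius greater than $1$. Then $M_j\cdots M_1x$ is unbounded for some $x$.*

**Proof:** Write $x=x_u+x_s$, where $x_u$ lies in the generalized eigenspaces of $M$ for eigenvalues of modulus greater than $1$, and $x_s$ lies in the others. There are norms on the two summands and numbers $1<\beta'<\beta$ such that $\|Mx_u\|\ge\beta\|x_u\|$ and $\|Mx_s\|\le\beta'\|x_s\|$. Use the maximum of these norms, and choose $j_0$ with $\|M_j-M\|\le(\beta-\beta')/2$ for $j\ge j_0$. If $\|x_s\|\le\|x_u\|$ and $j\ge j_0$, then
$$\|(M_jx)_u\|\ge\tfrac12(\beta+\beta')\|x_u\|\ge\|(M_jx)_s\|.$$
A nonzero vector in this cone at time $j_0$ therefore grows exponentially. By invertibility, it is reached from some initial vector. ∎

Now fix $m\ge1$, $\alpha>0$ and real numbers $\theta_{j,k}$, and consider the linear recursion with input $y_j$:
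$$x_j=\mu_j+\sum_{k=1}^m\theta_{j,k}\Delta_{j+1-k},\qquad\mu_{j+1}=(1-\alpha)x_j+\alpha y_j.\tag{7}$$
Its state is $X_j=(\mu_j,\dots,\mu_{j-m})$.

**Definition 2.4:** The recursion (7) is *dissipative* if there are positive semidefinite quadratic forms $V_j$ on $\mathbb R^{m+1}$ with uniformly bounded coefficients, and weights $0<\underline\pi\le\pi_j\le\overline\pi$, such that
$$V_{j+1}(X_{j+1})\le V_j(X_j)+\pi_j(y_j^2-x_j^2)\tag{8}$$
for all $j\ge1$, $X_j\in\mathbb R^{m+1}$ and $y_j\in\mathbb R$.

We extend $V_j$ to $\mathcal H^{m+1}$ by replacing products with inner products. Expansion in an orthonormal basis shows that (8) then holds in $\mathcal H$, with squared norms. Taking $y_j=0$ in (8) gives
$$V_j(X_j)\ge\underline\pi\|x_j\|^2.\tag{9}$$
The recursion (7) is invariant under translation. Thus (8) and (9) remain valid when one vector $p$ is subtracted from all the variables. We write $X_j-p$ for the translated state.

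**Lemma 2.5:** *Assume (C1) and (C2). Let (7) be dissipative, let $\mu_j,x_j,y_j\in\mathcal H$ satisfy (7), and fix $\Upsilon\in\mathcal H$ and $c>0$. Suppose that for every $\varepsilon>0$ there is $v\in\mathcal H$ such that, with $p_j=\Upsilon+\lambda_jv$,*
$$\|y_j-p_j\|^2\le(1-c\lambda_j)\|x_j-p_j\|^2+\varepsilon\lambda_j\quad\text{for all large }j.\tag{10}$$
*Then $\mu_j\to\Upsilon$.*

**Proof:** Assume $\Upsilon=0$, and fix $\varepsilon$ and $v$. Below, $j$ is large, and the positive constants $C,c'$ do not depend on $\varepsilon$. The $o(\cdot)$ terms may depend on it. Put
$$n_j=\|x_j-p_j\|^2,\qquad N_j=\sum_{k=1}^{m+1}n_{j-k},\qquad \mathcal E_j=V_j(X_j-p_j).$$
By (7), (10) and $p_j\to0$, we have $\|\mu_{j+1}\|^2\le Cn_j+o(1)$. Hence $\|X_j\|^2\le CN_j+o(1)$, and with (9) this gives
$$\underline\pi n_j\le\mathcal E_j\le CN_j+o(1).\tag{11}$$

Since $\|p_{j+1}-p_j\|=o(\lambda_j)$, the numbers $\mathcal E_{j+1}$ and $V_{j+1}(X_{j+1}-p_j)$ differ by at most $o(\lambda_j)(1+n_j+N_j)$. So (8) and (10) yield
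$$\mathcal E_{j+1}\le\mathcal E_j-c\underline\pi\lambda_jn_j+\overline\pi\varepsilon\lambda_j+o(\lambda_j)(1+n_j+N_j).$$

Let $U_j=\sum_{k=1}^{m+1}(m+2-k)n_{j-k}$, so that $U_{j+1}-U_j=(m+1)n_j-N_j$. Set
$$\delta=\frac{c\underline\pi}{2(m+1)},\qquad W_j=\mathcal E_j+\delta\lambda_jU_j.$$
Using $\lambda_{j+1}-\lambda_j=o(\lambda_j)$, we obtain
$$\begin{aligned}W_{j+1}-W_j&\le\lambda_j\Big(-\tfrac12c\underline\pi n_j-\delta N_j+\overline\pi\varepsilon+o(1)(1+n_j+N_j)\Big)\\&\le\lambda_j\big(-\tfrac12\delta N_j+2\overline\pi\varepsilon\big).\end{aligned}$$
By (11), $W_j\le CN_j+\varepsilon$. Therefore $W_{j+1}\le(1-c'\lambda_j)W_j+C\varepsilon\lambda_j$. Since $\sum_j\lambda_j=\infty$, it follows that $\limsup_jW_j\le C\varepsilon/c'$.

Now (11) gives $\limsup_j\|x_j\|^2\le C\varepsilon/(c'\underline\pi)$. As $\varepsilon$ is arbitrary, $x_j\to0$. Hence $n_j\to0$ and $\mu_j\to0$. ∎

The last lemma supplies (10). It shows that one viscosity step almost contracts distances to a slowly moving centre.

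**Lemma 2.6:** *Assume (C1) and (C2). Let $S,R:\mathcal H\to\mathcal H$ be nonexpansive with $\Gamma\ne\emptyset$, let $\Theta$ be a $\kappa$-contraction, let $\Upsilon$ solve (3), and put*
$$T_jx=\varrho_jSx+(1-\varrho_j)R\big(\varsigma_j\Theta x+(1-\varsigma_j)x\big).$$
*Suppose either that $\rho\le0$, or that $S,R$ are $\alpha_0$-averaged and $\rho<1/\alpha_0-1$. Then for every $\varepsilon>0$ there are $v\in\mathcal H$ and $j_0$ such that, with $p_j=\Upsilon+\lambda_jv$,*
$$\|T_jx-p_j\|^2+\rho\|T_jx-x\|^2\le\big(1-(1-\kappa)\lambda_j\big)\|x-p_j\|^2+\varepsilon\lambda_j$$
*for all $x\in\mathcal H$ and $j\ge j_0$.*

**Proof:** Translate so that $\Upsilon=0$, and put $F=I-\Theta$ and $g=F(0)$. Then
$$P_\Gamma(-g)=0,\qquad\langle Fx,x\rangle\ge(1-\kappa)\|x\|^2+\langle g,x\rangle,\qquad\|Fx\|\le2\|x\|+\|g\|.$$
All $o(\cdot)$ and $O(\cdot)$ terms below are uniform in $x$. Write $x'=x-\varsigma_jFx$, $y=T_jx$ and
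$$d_S=\|x\|^2-\|Sx\|^2,\qquad d_R=\|x'\|^2-\|Rx'\|^2,\qquad\ell=\|Sx-Rx'\|.$$
These three numbers are nonnegative, and
$$d:=\varrho_jd_S+(1-\varrho_j)d_R+\varrho_j(1-\varrho_j)\ell^2\ge a(1-b)(d_S+d_R+\ell^2).$$
By (6), $\|y\|^2=\varrho_j\|x\|^2+(1-\varrho_j)\|x'\|^2-d$. Expanding $\|x'\|^2$ gives
$$\|y\|^2-\|x\|^2\le-2(1-\kappa)\lambda_j\|x\|^2-2\lambda_j\langle g,x\rangle-d+o(\lambda_j)(1+\|x\|^2).\tag{12}$$

To estimate $\langle g,x\rangle$, let $T=\frac12(S+R)$ and let $z=z_\eta$ solve $z=(1-\eta)Tz-\eta g$. By Lemma 2.1, $z_\eta\to0$ as $\eta\downarrow0$. Also $z-Tz=-\eta(Tz+g)$, and each of $Sz,Rz,Tz$ has norm at most $\|z\|$. Hence
$$2\|z\|^2-\|Sz\|^2-\|Rz\|^2\le2(\|z\|^2-\|Tz\|^2)\le4\eta\|z\|(\|z\|+\|g\|).$$
Expanding and adding $\|Sx-Sz\|^2\le\|x-z\|^2$ and $\|Rx'-Rz\|^2\le\|x'-z\|^2$, we get
$$2\langle x+x',z\rangle-2\langle Sx,Sz\rangle-2\langle Rx',Rz\rangle\le d_S+d_R+4\eta\|z\|(\|z\|+\|g\|).$$
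Since $\|Sx-y\|+\|Rx'-y\|=\ell$, it follows that
$$4\langle x,z\rangle-4\langle y,Tz\rangle\le d_S+d_R+4\eta\|z\|(\|z\|+\|g\|)+2\|z\|(\ell+\varsigma_j\|Fx\|).$$
The left side equals $-4\eta\langle x,g+Tz\rangle-4\langle y-x,Tz\rangle$. Dividing by $2\eta$ and putting $v=Tz/\eta$, we find
$$-2\langle g,x\rangle\le2\langle v,y-x\rangle+2\|z\|(\|x\|+\|z\|+\|g\|)+\frac{d_S+d_R}{2\eta}+\frac{\|z\|}{\eta}(\ell+\varsigma_j\|Fx\|).\tag{13}$$

In (13) use
$$2\|z\|\|x\|\le\frac{1-\kappa}2\|x\|^2+\frac{2\|z\|^2}{1-\kappa},\qquad \frac{\|z\|\ell}{\eta}\le\|z\|^2+\frac{\ell^2}{4\eta^2}.$$
Fix $\eta$ so small that $(3+\frac2{1-\kappa})\|z\|^2+2\|z\|\|g\|\le\varepsilon/2$. This fixes $v$. We have
$$\|y-p_j\|^2-\|x-p_j\|^2=\|y\|^2-\|x\|^2-2\lambda_j\langle v,y-x\rangle.$$
Thus (12) and (13) give, with $K$ independent of $j$ and $x$,
$$\|y-p_j\|^2-\|x-p_j\|^2+(1-K\lambda_j)d\le-\tfrac32(1-\kappa)\lambda_j\|x\|^2+\tfrac12\varepsilon\lambda_j+o(\lambda_j)(1+\|x\|^2).\tag{14}$$

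For large $j$ we also have
$$\rho\|y-x\|^2\le(1-K\lambda_j)d+O(\lambda_j^2)\|Fx\|^2.\tag{15}$$
This is trivial if $\rho\le0$. In the averaged case, (5) and convexity give $d\ge(1/\alpha_0-1)\|y-x+\lambda_jFx\|^2$. Then (15) follows from Young's inequality, because $\rho<1/\alpha_0-1$.

Finally, $\|x-p_j\|^2\le\frac54\|x\|^2+5\|p_j\|^2$ and $p_j\to0$. Together with (14) and (15), this proves the lemma. ∎

## 3. Main results

**Algorithm 1**

Let $S,R:\mathcal H\to\mathcal H$ be nonexpansive with $\Gamma\ne\emptyset$, and let $\Theta:\mathcal H\to\mathcal H$ be a $\kappa$-contraction. Fix $m\ge1$ and $\alpha>0$.

**Initialization:** Take any $\mu_{1-m},\dots,\mu_1\in\mathcal H$.

**Iterative step:** For $j\ge1$, compute
$$\begin{cases}\nu_j=\mu_j+\sum_{k=1}^m\theta_{j,k}(\mu_{j+1-k}-\mu_{j-k})+e_j,\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=(1-\alpha)\nu_j+\alpha\big(\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j)\big),\end{cases}\tag{16}$$
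where (C1) and (C2) hold and $\|e_j\|=o(\varsigma_j)$.

The optional term $e_j$ can carry any inertia that satisfies (2). No such condition is placed on the sum in (16). From now on,
$$r=\frac1\alpha-2.$$

**Theorem 3.1 (constant coefficients):** *Let $\theta_{j,k}=\theta_k\in\mathbb R$ for all $j$. Put $Q(w)=1-\sum_{k=1}^m\theta_kw^k$ and $\Pi(w)=(1-w)Q(w)$, and consider the condition*
$$2\operatorname{Re}\Pi(w)+r|\Pi(w)|^2\ge0\quad\text{for all }w\in\mathbb C\text{ with }|w|\le1.\tag{17}$$

(i) *If (17) holds, every sequence generated by Algorithm 1 converges strongly to the solution $\Upsilon$ of (3).*

(ii) *If (17) fails, then for any $\{\varsigma_j\},\{\varrho_j\}$ satisfying (C1) and (C2), Algorithm 1 generates an unbounded sequence for some linear nonexpansive $S=R$ on $\mathbb R^2$ and some starting points, with $\Theta=0$ and $e_j=0$.*

**Proof:** Define the real polynomials $G=1-\Pi$ and $J=G+\Pi/\alpha$, with coefficients $G_i,J_i$ for $0\le i\le m+1$. Then
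$$\alpha J+(1-\alpha)G=1,\qquad\alpha(|J|^2-|G|^2)=2\operatorname{Re}\Pi+r|\Pi|^2.\tag{18}$$
In (7) we have $x_j=\sum_iG_i\mu_{j+1-i}$ and $y_j=\sum_iJ_i\mu_{j+1-i}$.

*Step 1: if (7) is dissipative, Algorithm 1 converges.* This step does not use that the coefficients are constant. Put $x_j=\nu_j-e_j$, and define $y_j$ by $\mu_{j+1}=(1-\alpha)x_j+\alpha y_j$. Then (7) holds. Since $T_j$ is nonexpansive,
$$\|y_j-T_jx_j\|\le\big(1+|1-\alpha|/\alpha\big)\|e_j\|=o(\lambda_j).$$
Lemma 2.6, with $\rho=0$ and $\varepsilon/2$ in place of $\varepsilon$, gives
$$\|y_j-p_j\|^2\le\big(1-(1-\kappa)\lambda_j\big)\|x_j-p_j\|^2+\tfrac12\varepsilon\lambda_j+o(\lambda_j)(1+\|x_j-p_j\|^2).$$
So (10) holds with $c=(1-\kappa)/2$, and Lemma 2.5 yields $\mu_j\to\Upsilon$.

*Step 2: (17) implies dissipativity.* By (17) and (18), $|G|\le|J|$ on the closed unit disc. The first identity in (18) then shows that $J$ has no zero there. By Lemma 2.2(i), $|J|^2-|G|^2=|h|^2$ on the unit circle, for some real polynomial $h$ of degree at most $m+1$.

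Consequently, every diagonal of the symmetric matrix
$$q_{il}=J_iJ_l-G_iG_l-h_ih_l\qquad(0\le i,l\le m+1)$$
has sum zero. Put $V_{il}=\sum_{n=0}^{\min(i,l)}q_{i-n,l-n}$. Then $V_{il}=0$ if $i$ or $l$ equals $m+1$. Also $q_{il}=V_{il}-V_{i-1,l-1}$, where entries with a negative index are zero. The quadratic form $V$ with matrix $(V_{il})_{0\le i,l\le m}$ therefore satisfies
$$V(X_{j+1})-V(X_j)=y_j^2-x_j^2-\Big(\sum_ih_i\mu_{j+1-i}\Big)^2.$$
This gives (8) with $\pi_j=1$.

To see that $V\ge0$, start from any state and use the input $y_j=0$ at every step. Since $J$ has no zero in the closed disc, the state tends to $0$. The value of $V$ does not increase along the way, so its initial value is nonnegative. This proves (i).

*Step 3: proof of (ii).* If (17) fails, then $|J|<|G|$ on a nonempty open subset of the open unit disc. This set omits $0$, and $J/G$ is not constant, because $G(0)=0$ and $J(0)=1/\alpha$. We can therefore choose $w$ in this set so that $\tau=J(w)/G(w)$ satisfies
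$$\zeta_j:=1-\alpha+\alpha\tau(1-\lambda_j)\ne0\quad\text{for all }j,$$
since only countably many $w$ are excluded.

On $\mathbb C=\mathbb R^2$, let $S=R$ be multiplication by $\tau$. This mapping is nonexpansive because $|\tau|<1$. With $\Theta=0$ and $e_j=0$, (16) reads $\mu_{j+1}=\zeta_j\nu_j$, a linear recursion of order $\deg G$. Its companion matrices are invertible because $\zeta_j\ne0$. By (18),
$$\zeta_j\to1-\alpha+\alpha\tau=1/G(w).$$
Hence the companion matrices converge, and the limiting recursion has the solution $\mu_j=w^{-j}$. The limit matrix thus has the eigenvalue $1/w$, of modulus greater than $1$, and Lemma 2.3 applies. ∎

Let $D_k(\phi)=1+2\sum_{l=1}^k\cos l\phi$ be the Dirichlet kernel. For $w=e^{\mathrm i\phi}$ we have $2\operatorname{Re}((1-w)w^k)=|1-w|^2D_k(\phi)$. On the unit circle, (17) is therefore equivalent to
$$\sum_{k=1}^m\theta_kD_k(\phi)\le1+r|Q(e^{\mathrm i\phi})|^2\quad\text{for all }\phi\in\mathbb R.\tag{19}$$
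If $\alpha\ge1/2$, the left side of (17) is superharmonic, so (19) is equivalent to (17).

Switching between coefficient vectors that each satisfy (17) can cause divergence (Example 4.3). Variable coefficients therefore need their own argument.

**Theorem 3.2 (variable coefficients):** *Let $\theta_1,\dots,\theta_m\ge0$ and $s=\sum_k\theta_k$, and consider the condition*
$$s<1\qquad\text{and}\qquad\sum_{k=1}^m(2k+1)\theta_k\le1+r(1-s)^2.\tag{20}$$

(i) *If (20) holds, every sequence generated by Algorithm 1 with $\theta_{j,k}\in[0,\theta_k]$ converges strongly to the solution $\Upsilon$ of (3). If in addition $\alpha\ge1/2$, the same is true with $\theta_{j,k}\in[-\theta_k,\theta_k]$. The coefficients may depend on the iterates in any way.*

(ii) *If (20) fails, the conclusion of Theorem 3.1(ii) holds for some constant coefficients in the intervals $[0,\theta_k]$.*

**Proof:** (i) Fix the array $(\theta_{j,k})$ used in the run under consideration. By Step 1 of the preceding proof, it suffices to show that (7) is dissipative for this array. We work with real variables.

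Put $s_1=\sum_kk\theta_k$, so that (20) reads
$$2s_1\le(1-s)+r(1-s)^2.\tag{21}$$
Note that $r\ge-1$. Otherwise (20) would give $3s<1-(1-s)^2\le2s$.

*Step 1: backward weights.* Since $s<1$, the contraction principle in $\ell^\infty$ gives a solution of
$$t_j=1+\sum_{k=1}^m\theta_{j+k,k}\,t_{j+k},\qquad|t_j|\le\bar t:=\frac1{1-s}.$$
If all coefficients are nonnegative, then $t_j\ge1$. If $\alpha\ge1/2$, then $r\le0$ and (20) gives $s\le1/3$, so $t_j\ge1-s\bar t\ge1/2$ whatever the signs.

For a real sequence $f$, define
$$(Lf)_j=f_{j+1}-\sum_{k=1}^m\theta_{j,k}f_{j+1-k},\qquad B_j[f]=\sum_{k=1}^m\sum_{i=j}^{j+k-1}t_i\theta_{i,k}f_{i+1-k}.$$
Only $f_{j+1-m},\dots,f_j$ occur in $B_j[f]$. The equation for $t_j$ gives
$$t_j(Lf)_j=f_{j+1}+B_{j+1}[f]-B_j[f].\tag{22}$$

*Step 2: a one-step estimate.* Put $\xi=\sum_k\theta_{j,k}\Delta_{j+1-k}$ and $u=\Delta_{j+1}-\xi$. By (7), $u=\mu_{j+1}-x_j=\alpha(y_j-x_j)$. Hence, with products of sequences taken termwise,
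$$\begin{aligned}\alpha(y_j^2-x_j^2)&=2u\mu_{j+1}+ru^2\\&=\big(L(2\mu\Delta)\big)_j-2\sum_k\theta_{j,k}\Delta_{j+1-k}(\mu_{j+1}-\mu_{j+1-k})+ru^2.\end{aligned}\tag{23}$$
We claim that there are $\sigma\in\mathbb R$ and $c_0,\dots,c_m\ge0$, independent of $j$, such that $f_i=2\mu_i\Delta_i+\sigma\Delta_i^2$ satisfies
$$\alpha(y_j^2-x_j^2)\ge(Lf)_j-\sum_{i=0}^mc_i\Delta_{j+1-i}^2,\qquad\sum_{i=0}^mc_i\le(1+\sigma)(1-s).\tag{24}$$
In both cases below, mixed products are estimated by
$$2|\theta_{j,k}\Delta_i\Delta_l|\le\theta_k(\Delta_i^2+\Delta_l^2).\tag{25}$$

Suppose first that $r>0$. Then all coefficients are nonnegative, and $\sum_k\theta_{j,k}+(1-s)\le1$. The Cauchy–Schwarz inequality gives
$$\Delta_{j+1}^2\le\sum_k\theta_{j,k}\Delta_{j+1-k}^2+\frac{u^2}{1-s},$$
that is, $u^2\ge(1-s)(L(\Delta^2))_j$. Take $\sigma=r(1-s)$. Since $\mu_{j+1}-\mu_{j+1-k}$ is a sum of $k$ increments, (23) and (25) give the first inequality in (24), with $\sum_ic_i=2s_1$. The second inequality is (21).

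Suppose next that $-1\le r\le0$, and take $\sigma=r$. Substituting
$$u^2=(L(\Delta^2))_j+\sum_k\theta_{j,k}\Delta_{j+1-k}^2-2\xi\Delta_{j+1}+\xi^2$$
in (23), we get
$$\begin{aligned}(Lf)_j-\alpha(y_j^2-x_j^2)={}&2\sum_k\theta_{j,k}\Delta_{j+1-k}(\mu_j-\mu_{j+1-k})+2(1+r)\xi\Delta_{j+1}\\&+|r|\Big(\sum_k\theta_{j,k}\Delta_{j+1-k}^2+\xi^2\Big).\end{aligned}$$
Apply (25), $|\theta_{j,k}|\le\theta_k$ and $\xi^2\le s\sum_k\theta_k\Delta_{j+1-k}^2$. This gives the first inequality in (24), with
$$\sum_ic_i=2(s_1-s)+2(1+r)s-r(s+s^2)=2s_1+rs(1-s).$$
By (21), this sum is at most $(1+r)(1-s)$. The claim is proved.

*Step 3: the energy.* Define
$$V_j(X_j)=\mu_j^2+B_j[f]+\bar t\sum_{i=1}^mc_i\big(\Delta_j^2+\dots+\Delta_{j+1-i}^2\big).$$
These are quadratic forms with uniformly bounded coefficients. We have $f_{j+1}=\mu_{j+1}^2-\mu_j^2+(1+\sigma)\Delta_{j+1}^2$. By (22), (24) and $0<t_j\le\bar t$,
$$\begin{aligned}V_{j+1}(X_{j+1})-V_j(X_j)&=t_j(Lf)_j-(1+\sigma)\Delta_{j+1}^2+\bar t\sum_{i=0}^mc_i(\Delta_{j+1}^2-\Delta_{j+1-i}^2)\\&\le t_j\Big((Lf)_j-\sum_{i=0}^mc_i\Delta_{j+1-i}^2\Big)\\&\le\alpha t_j(y_j^2-x_j^2).\end{aligned}$$
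This is (8) with $\pi_j=\alpha t_j$.

To see that $V_j\ge0$, start from any state at time $j$ and use the inputs $y_i=x_i$ for $i\ge j$. Then $|\Delta_{i+1}|\le s\max_{1\le k\le m}|\Delta_{i+1-k}|$. So the increments decay geometrically, and $\mu_i$ has a limit $\mu_\infty$. The numbers $V_i(X_i)$ are nonincreasing and tend to $\mu_\infty^2$. Hence $V_j(X_j)\ge0$, and (i) follows.

(ii) If $s<1$, the constants $\theta_1,\dots,\theta_m$ violate (19) at $\phi=0$, and hence violate (17). If $s\ge1$, scale them down so that their sum $s'$ is less than $1$, but so close to $1$ that $3s'>1+r(1-s')^2$. The scaled constants violate (19) at $\phi=0$. In either case Theorem 3.1(ii) applies. ∎

**Corollary 3.3:** *Under (C1), (C2) and (2), the sequence (1) converges strongly to $\Upsilon$. Thus [16, Theorem 3.1] holds without the assumption $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$. For general nonexpansive pairs, (2) cannot be replaced by $0\le\theta_j\le\theta$ for any $\theta>0$.*

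**Proof:** Take $\alpha=1$, $m=1$ and $\theta_{j,1}=0$, and let $e_j$ be the inertial term of (1). Then (20) holds with equality. For the last assertion, when $\alpha=1$ and $m=1$, condition (20) with upper bound $\theta$ requires $\theta+\theta^2\le0$. ∎

**Corollary 3.4:** *Let real constants $\theta_1,\dots,\theta_m$ satisfy (17), and let $s=\sum_k\theta_k$. Then $s\le1-\alpha$. For $\alpha=1/2$, the largest possible value of $s$ is*
$$\frac{\cos\frac\pi{m+2}}{1+\cos\frac\pi{m+2}}.$$

**Proof:** The function $\Phi=G/J$ is analytic near the closed unit disc and is bounded by $1$ on it. Also $\Phi(0)=0$ and $\Phi(1)=1$. Schwarz's lemma gives $\Phi(t)\le t$ for $0<t<1$. Hence $1\le\Phi'(1)=(1-s)/\alpha$.

Let $\alpha=1/2$ and $\chi=\cos\frac\pi{m+2}$. Condition (17) says that $1-\sum_k\theta_kD_k\ge0$. In the notation of Lemma 2.2, this cosine polynomial has $c_0=1-s$ and $c_l=-\sum_{k\ge l}\theta_k$. Lemma 2.2(ii) gives $s\le\chi(1-s)$, which is the stated bound.

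Conversely, take an extremal polynomial normalized by $c_0=1/(1+\chi)$ and $c_1=-\chi c_0$. Put $\theta_k=c_{k+1}-c_k$, where $c_{m+1}=0$. Then $s=\chi/(1+\chi)$, and $1-\sum_k\theta_kD_k$ is that polynomial. ∎

**Remark 3.5:** For $m=1$, condition (20) is (4) with equality allowed. Theorem 3.2 thus shows that the known range for constant inertia remains valid for arbitrary sequences in $[0,\theta]$.

A constant residual $y_j-x_j$ in (7) corresponds to the stationary increment $\frac{\alpha}{1-s}(y_j-x_j)$. By Corollary 3.4, this effective step is at most $1$. For $\alpha=1/2$, its best value is $\frac12(1+\cos\frac\pi{m+2})$. We make no claim about rates of convergence.

### 3.1. Common solutions of variational inequality problems

The mappings that arise from ISM operators are already averaged. This allows unsafeguarded inertia without any relaxation.

**Problem 3.6:** Let $E\subset\mathcal H$ be a nonempty closed affine set, and let $A,B:E\to\mathcal H$ be $\beta_1$-ISM and $\beta_2$-ISM, respectively. Find a point of $\Omega=\Omega_A\cap\Omega_B$.

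For $\gamma_i\in(0,2\beta_i)$, put
$$S=P_E(I-\gamma_1A),\qquad R=P_E(I-\gamma_2B),\qquad\alpha_0=\max\Big\{\frac{\gamma_1}{2\beta_1},\frac{\gamma_2}{2\beta_2}\Big\}.$$
Given a contraction $\Theta:E\to E$ and starting points in $E$, consider
$$\begin{cases}\nu_j=\mu_j+\sum_{k=1}^m\theta_{j,k}(\mu_{j+1-k}-\mu_{j-k}),\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j).\end{cases}\tag{26}$$
For $m=1$ this is the method of [16, Theorem 3.5].

**Theorem 3.7:** *Assume (C1) and (C2).*

(i) *Suppose that $\Omega\neq\emptyset$ and that, for some number $\alpha>\alpha_0$, the coefficients satisfy the hypotheses of Theorem 3.1(i) or Theorem 3.2(i). Then the sequence (26) converges strongly to the unique $\Upsilon\in\Omega$ such that $\langle(I-\Theta)\Upsilon,\mu-\Upsilon\rangle\ge0$ for all $\mu\in\Omega$.*

(ii) *Suppose that $\gamma_1/\beta_1=\gamma_2/\beta_2$ and that the coefficients are constants violating (17) for $\alpha=\alpha_0$. Then (26) generates an unbounded sequence for some linear instance of Problem 3.6 with $E=\mathbb R^2$, $\Omega=\{0\}$ and $\Theta=0$.*

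**Proof:** (i) Translate so that $E$ is a linear subspace. On $E$ we have $S=I-\gamma_1P_EA$, and $P_EA$ is $\beta_1$-ISM. Hence $I-2\beta_1P_EA$ is nonexpansive and $S$ is $\alpha_0$-averaged. The same holds for $R$, and $\Gamma=\Omega$.

Put $x_j=\nu_j$ and $y_j=x_j+(T_jx_j-x_j)/\alpha$. Then (7) holds, and it is dissipative by the proofs of Theorems 3.1 and 3.2. With $\rho=1/\alpha-1$, identity (6) gives, for every $p$,
$$\alpha\big(\|y_j-p\|^2-\|x_j-p\|^2\big)=\|T_jx_j-p\|^2+\rho\|T_jx_j-x_j\|^2-\|x_j-p\|^2.$$
Since $\rho<1/\alpha_0-1$, Lemma 2.6 yields (10) with $c=(1-\kappa)/\alpha$. Lemma 2.5 completes the proof.

(ii) Take $w$ and $\tau$ from Step 3 of the proof of Theorem 3.1, with $\alpha=\alpha_0$. On $\mathbb C$, let $A$ and $B$ be multiplication by $(1-\tau)/(2\beta_1)$ and $(1-\tau)/(2\beta_2)$. Since $|\tau|<1$, they are $\beta_1$-ISM and $\beta_2$-ISM, and $\Omega=\{0\}$. Both $S$ and $R$ are multiplication by $1/G(w)$, so $\mu_{j+1}=(1-\lambda_j)\nu_j/G(w)$. Lemma 2.3 applies as before. ∎

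For instance, if $\gamma_1<\beta_1$ and $\gamma_2<\beta_2$, we may take $\alpha=1/2$. The method of [16] then converges for every sequence $\theta_j\in[-1/3,1/3]$, without (2).

The proof of (i) uses only that $S$ and $R$ are $\alpha_0$-averaged. It therefore also covers ISM operators on $\mathcal H$ with two different closed convex constraint sets. In that case one takes $\alpha_0=\max_i2\beta_i/(4\beta_i-\gamma_i)$, by the composition rule for averaged mappings [4].

## 4. Numerical examples

All values in this section are computed exactly.

**Example 4.1:** Let $m=1$. By Theorem 3.2, every sequence of coefficients in $[0,0.3]$ gives convergence for all pairs exactly when $\alpha\le49/88$. For the interval $[0,1/3]$, the condition is $\alpha\le1/2$.

If instead $\alpha=1$, $\theta_{j,1}=1/3$, $S=R=-I$ and $\Theta=0$, the limiting recursion is
$$\mu_{j+1}=-\tfrac43\mu_j+\tfrac13\mu_{j-1}.$$
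It has the characteristic root $-(2+\sqrt7)/3<-1$, so some runs are unbounded by Lemma 2.3.

**Example 4.2:** Let $m=2$ and $\alpha=1/2$. With $t=1+2\cos\phi$, condition (19) becomes
$$1-\theta_1t-\theta_2(t^2-t-1)\ge0\qquad\text{for }-1\le t\le3.$$
Table 1 lists four admissible pairs. None lies in the range $0\le\theta_1<1/3$, $\theta_2\le0$ considered in [12]. The last pair attains the bound of Corollary 3.4.

**Table 1.** Admissible constant coefficients for $m=2$ and $\alpha=1/2$.

| $\theta_1$ | $\theta_2$ | $1-\theta_1t-\theta_2(t^2-t-1)$ | $\theta_1+\theta_2$ |
|---|---|---|---|
| $0$ | $1/5$ | $(3-t)(t+2)/5$ | $1/5$ |
| $1/3$ | $0$ | $(3-t)/3$ | $1/3$ |
| $3/5$ | $-1/5$ | $(t-2)^2/5$ | $2/5$ |
| $(3\sqrt2-2)/4$ | $(\sqrt2-2)/4$ | $\frac{2-\sqrt2}{4}(t-1-\sqrt2)^2$ | $\sqrt2-1$ |

**Example 4.3:** Let $m=2$ and $\alpha=1$, so that (17) means $|G|\le1$ on the unit circle. The pairs $(0,0)$, $(-1,0)$ and $(-\frac58,\frac18)$ give
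$$G(w)=w,\qquad G(w)=w^2,\qquad G(w)=\tfrac38w+\tfrac34w^2-\tfrac18w^3.$$
All three are admissible, since for the last one $1-|G(e^{\mathrm i\phi})|^2=\frac3{16}(1-\cos\phi)^2$.

Now use these pairs cyclically, in this order, with $S=R=-I$, $\Theta=0$, $e_j=0$ and $\mu_1\neq0$. Over a cycle starting at $j$,
$$\mu_{j+3}=(1-\lambda_{j+2})\Big(\tfrac38(1-\lambda_{j+1})+\tfrac34(1-\lambda_j)+\tfrac18\Big)\mu_j.$$
The factor is positive and tends to $5/4$, so the sequence is unbounded. Thus checking (17) separately at each step does not guarantee convergence.

## 5. Conclusion

Under (C1) and (C2), we have found necessary and sufficient conditions for the relaxed multi-step inertial viscosity method to converge strongly for all nonexpansive pairs with a common fixed point. The condition is (17) for constant coefficients, and (20) for coefficients varying freely in intervals $[0,\theta_k]$. Both can be checked before the iteration starts, and both contain the main theorem of [16]. For a pair of VIPs with ISM operators, they remove the safeguard from the unrelaxed method whenever they hold for some $\alpha>\alpha_0$. We have not treated the endpoint $\alpha=\alpha_0$ in Theorem 3.7, nor found the exact range for variable coefficients of both signs when $\alpha<1/2$.

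## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. 9 (2001), pp. 3–11.

[2] H. Attouch and A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program. 184 (2020), pp. 243–287.

[3] C. Baiocchi and M. Crouzeix, *On the equivalence of A-stability and G-stability*, Appl. Numer. Math. 5 (1989), pp. 19–22.

[4] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] R.I. Boţ, E.R. Csetnek, and C. Hendrich, *Inertial Douglas–Rachford splitting for monotone inclusion problems*, Appl. Math. Comput. 256 (2015), pp. 472–487.

[6] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. 24 (1967), pp. 82–90.

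[7] P.L. Combettes and L.E. Glaudin, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim. 27 (2017), pp. 2356–2380.

[8] D. Cortild and J. Peypouquet, *Krasnoselskii–Mann iterations: inertia, perturbations and approximation*, arXiv:2401.16870.

[9] G. Dahlquist, *G-stability is equivalent to A-stability*, BIT 18 (1978), pp. 384–401.

[10] Q.L. Dong, J.Z. Huang, X.H. Li, Y.J. Cho, and Th.M. Rassias, *MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications*, J. Global Optim. 73 (2019), pp. 801–824.

[11] L. Fejér, *Über trigonometrische Polynome*, J. Reine Angew. Math. 146 (1916), pp. 53–82.

[12] O.S. Iyiola and Y. Shehu, *Convergence results of two-step inertial proximal point algorithm*, Appl. Numer. Math. 182 (2022), pp. 57–75.

[13] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016), pp. 57–95.

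[14] J.J. Maulén, I. Fierro, and J. Peypouquet, *Inertial Krasnoselskii–Mann iterations*, arXiv:2210.03791.

[15] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), pp. 46–55.

[16] M. Ram, M. Kumar, and V.K. Singh, *An inertial iterative method for common solution of a pair of variational inequality problems*, Int. J. Comput. Math. (2025), DOI: 10.1080/00207160.2025.2572736.

[17] Y. Shehu, *Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent*, arXiv:2611.40145.

[18] Y. Shehu, X.H. Li, and Q.L. Dong, *An efficient projection-type method for monotone variational inequalities in Hilbert spaces*, Numer. Algorithms 84 (2020), pp. 365–388.

[19] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. 125 (1997), pp. 3641–3645.

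[20] B. Tan, Z. Zhou, and S. Li, *Strong convergence of modified inertial Mann algorithms for nonexpansive mappings*, arXiv:2001.07346.

[21] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. 298 (2004), pp. 279–291.
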